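# Freezing in Two-Layer Networks: How Feature Shape Sets the Price of Private and Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen attribute the harm that DP-SGD does to fairness and robustness to a feature-to-noise ratio, and suggest stage-wise freezing of weights as a remedy. We determine how much this remedy can achieve in two-layer ReLU convolutional networks. The answer depends on the shape of the features, which the ratio ignores. In their data model, confining a feature to a fraction $p$ of its patch multiplies the sample size in earlier guarantees by $p^{-1/2}$. We show that freezing reduces this factor to $\sqrt{\log(1/p)}$ on every subpopulation. For robust networks of bounded width, no private learner does better. When the feature patch is itself noisy, we find the sample complexity, up to constants, for every distribution of small feature entries. It is governed by the $\ell_2$ norm of the feature without freezing and by its weak $\ell_4$ norm with freezing, and it grows linearly with the adversarial radius.

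## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) protects training data by clipping per-example gradients and adding Gaussian noise (Abadi et al., 2016). Xu and Chen (2026) study its side effects on a two-layer ReLU convolutional neural network (CNN) whose inputs have one feature patch and one noise patch. Their bounds depend on the *feature-to-noise ratio* (FNR), the Euclidean norm of a feature divided by the level of the privacy noise. They observe that padding images with background damages accuracy and robustness. They also propose to improve the FNR by freezing small weights in stages, and support this with an experiment.

Plain DP-SGD commutes with rotations, so it sees orthogonal features only through their Euclidean norms. Freezing breaks this symmetry, which raises the following question:

> *Once weights may be frozen, which measure of a feature's size decides whether it can be learned privately and robustly?*

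Let $n$ be the sample size, $\mu$ the Gaussian privacy parameter, $\sigma$ the patch noise level and $\rho$ the adversarial radius. Let $\nu$ be the distribution of the magnitudes of a feature's entries. A *padded* feature has a fraction $p$ of entries of magnitude $a$, and zeros elsewhere. The table gives the value of $n\mu$ needed for small error on all groups. Section 3 states the conditions.

| Feature patch | Without freezing | With freezing |
|---|---|---|
| Clean, padded, $\rho\ge\sigma$ | $\Omega\big(\rho/(a\sqrt p)\big)$ | $\Theta\big(\rho\sqrt{\log(1/p)}/a\big)$ |
| Noisy, general $\nu$, $\rho\ge0$ | $\Theta\big(\sigma(\sigma+\rho)/\lVert\nu\rVert_2^2\big)$ | $\Theta\big(\sigma(\sigma+\rho)/\lVert\nu\rVert_{4,\infty}^2\big)$ |

We make two contributions.

**An exponential gain for clean features.** If only a few filters are trainable, their ReLU gates reject the noise patch on a constant fraction of examples, and clipping lets those examples dominate. Freezing by magnitude then removes almost the whole cost of padding. For a feature with constantly many entries of order $\sigma$ in dimension $d$, the requirement on $n\mu$ falls from $\sqrt d$ to $\sqrt{\log d}$.

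**A weak $\ell_4$ law for noisy features.** If the feature patch carries noise, the gates cannot remove it. Freezing then saves a factor of order $\lVert\nu\rVert_{4,\infty}^2/\lVert\nu\rVert_2^2$, the square root of a weak form of kurtosis. The lower bound holds separately for each $\nu$, each radius and each subpopulation, and for arbitrary output classifiers.

### 1.1 Related work

**Private feature learning.** The privacy term of Xu and Chen (2026) is small only if $n\mu\gtrsim\sigma\sqrt d/\lVert u\rVert$ for a feature $u$. Ding et al. (2025) require a condition of the same form for polynomial activations without clipping. For padded features this threshold is $\sigma/(a\sqrt p)$, which Theorem 3.3 improves exponentially in its dependence on $p$. Ghazi et al. (2021) show that privacy and robustness together make the learning of halfspaces depend on dimension.

**Sparse private training.** Zhu and Blaschko (2021) explain that random masks reduce both clipping and noise, and prove a convergence bound. Adamczewski and Park (2023) and Zhang and Xie (2026) study selected masks. We know of no earlier characterization of test error by feature shape. Repeated halving is borrowed from median elimination (Even-Dar et al., 2006) and distilled sensing (Haupt et al., 2011).

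**Information constraints.** Braverman et al. (2016) and Acharya et al. (2022) study sparse mean estimation by interactive protocols. From the former we take the product structure of transcripts and the idea of measuring information under only one of two hypotheses. We add a weak-type refinement, and reach classification error through a covariance identity of the kind used by Chatterjee (2008).

### 1.2 Notation

We write $\lVert\cdot\rVert$ for the Euclidean norm and $[z]_+=\max(z,0)$. We put $\hat v=v/\lVert v\rVert$, with $\hat0=0$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The symbol $\lesssim$ hides absolute constants, and $\lesssim_\gamma$ hides constants depending on $\gamma$.

## 2 Model

**Data distribution.** There are four groups $g=(c,j)\in\{\pm\}\times\{\mathrm{maj},\mathrm{min}\}$. Group $g$ has label $y_g=c$, probability $\gamma_g\ge\gamma>0$ and feature $u_g\in\mathbb R^d$. We assume that the features have disjoint supports and that $4\mid d$. An input $x$ from group $g$ consists of the patches $u_g+\zeta$ and $\xi$ in random order.

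- In the **clean** model, which is that of Xu and Chen, $\zeta=0$ and $\xi\sim\mathcal N(0,\sigma^2H)$. Here $H$ projects onto the orthogonal complement of the features.
- In the **noisy** model, $\zeta$ and $\xi$ are independent $\mathcal N(0,\sigma^2I)$ vectors.

**Learner model.** The network predicts the sign of
$$f(W,x)=\frac1m\sum_{c=\pm}\sum_{l=1}^m c\,\Big([\langle w_{c,l},x^{(1)}\rangle]_++[\langle w_{c,l},x^{(2)}\rangle]_+\Big).$$
The loss is $\mathcal L=\log(1+e^{-yf})$, and the ReLU has derivative $1$ at $0$. We write $\mathrm{Err}^\rho_g$ for the probability that an input from group $g$ is misclassified after some perturbation of norm at most $\rho$. A zero output counts as an error. The case $\rho=0$ is the standard test error.

**Differential privacy and training algorithm.** An algorithm is $\mu$-GDP if datasets differing in one example are at least as hard to distinguish from its output as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022). We take $0<\mu\le1$.

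The weights start as independent $\mathcal N(0,\sigma_0^2)$ variables, with $\sigma_0\ge0$. Given a batch $\mathcal S_t$ of size $B_t$ and the projection $M_t$ onto the trainable weights, DP-SGD sets
$$W^{(t+1)}=W^{(t)}-\frac{\eta_t}{B_t}\sum_{(x,y)\in\mathcal S_t}\mathrm{clip}_{C_t}\big(M_t\nabla\mathcal L(W^{(t)},x,y)\big)+\frac{\eta_tC_t}{r_t}M_tZ_t .$$
Here $Z_t$ is standard Gaussian and $\mathrm{clip}_C(v)=v/\max(1,\lVert v\rVert/C)$.

Our version of **stage-wise freezing** starts with a fixed set of filters trainable on a common, uniformly random set $S$ of $k$ coordinates. Between steps, each filter keeps a prescribed number of its trainable weights, those of largest magnitude. The others retain their values and are never updated again. We use disjoint batches and $r_t\le\mu B_t/2$, so the whole run is $\mu$-GDP.

## 3 Test error analysis

### 3.1 Preliminary

**Definition 3.1 (Profile).** Let $\nu\ne\delta_0$ be a law on $[0,\sigma]$ with $\nu(\{0\})\ge3/4$.

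*Fixed features of profile $\nu$* are features whose entry magnitudes have empirical law $\nu$ for each $g$.

*Random features of profile $\nu$* are drawn as follows. Split the coordinates into blocks of two, with $d/4$ blocks for each $j\in\{\mathrm{maj},\mathrm{min}\}$. Independently for each block $b$ of type $j$, draw a symmetric $V_b$ with $|V_b|\sim4\nu-3\delta_0$. A fair coin gives one coordinate of the block to $u_{+,j}$ and the other to $u_{-,j}$, both with value $V_b$. The expected empirical law of each feature's magnitudes is then $\nu$.

The two sizes of a profile that matter are
$$\lVert\nu\rVert_2^2=\int v^2\,d\nu,\qquad \lVert\nu\rVert_{4,\infty}^4=\max_{a>0}\,a^4\nu([a,\infty)).$$
Throughout, $a$ is a maximizer and $p=\nu([a,\infty))$, so $\lVert\nu\rVert_{4,\infty}^2=a^2\sqrt p$. Expectations include the features when they are random. Hyperparameters may depend on the features only through $\nu$.

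**Definition 3.2 (Classes of learners).** A learner is *equivariant* if applying an orthogonal map to all training patches transforms the law of its classifier in the same way. DP-SGD without freezing is equivariant.

A *gradient perturbation learner* releases, at each step $t$,
$$\frac1{B_t}\sum_{(x,y)\in\mathcal S_t}q_t(x,y)+\mathcal N(0,r_t^{-2}I).$$
The vector-valued function $q_t$ satisfies $\lVert q_t\rVert\le1$ and may depend on earlier releases. The numbers $B_t$ and $r_t$ are fixed in advance. The batches are independent of the data and may overlap. The output is any classifier computed from the releases.

This class allows any architecture, loss, mask, optimizer and per-example augmentation. Gaussian composition charges example $i$ the amount $\sum_{t:\,i\in\mathcal S_t}4r_t^2/B_t^2$. If every charge is at most $\mu^2$, summing over $i$ and using $B_t\le n$ gives
$$\sum_tr_t^2\le n^2\mu^2/4.\tag{1}$$

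### 3.2 Clean feature patches

In this subsection the profile is padded: $\nu=(1-p)\delta_0+p\delta_a$.

**Theorem 3.3.** For every $\beta\in(0,1)$ there are $K$ and $m_0$, depending only on $\beta$ and $\gamma$, with the following property. Consider the clean model with fixed or random features. Suppose that $m\ge m_0$, $a\le\sigma/K$, $p\le1/K$ and $dpa^2\ge K(\sigma+\rho)^2$. If
$$n\mu\ge K\,\frac{\sigma+\rho}{a}\sqrt{\log(1/p)},$$
then a $\mu$-GDP run of stage-wise freezing achieves $\mathbb E\,\mathrm{Err}_g^\rho\le\beta$ for every $g$.

A standard packing argument shows that this rate is optimal when $\rho\ge\sigma$ and the width is bounded.

**Theorem 3.4.** Consider the clean model with random features. Suppose that a $\mu$-GDP learner outputs a network of width $m$ with $\mathbb E[\mathrm{Err}^\rho_{+,j}+\mathrm{Err}^\rho_{-,j}]\le1/2$ for some $j$. Then
$$n^2\mu^2+m\gtrsim\rho^2\log(1/p)/a^2 .$$
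If the learner is equivariant, then $n^2\mu^2+m\gtrsim\rho^2/(pa^2)$.

### 3.3 Noisy feature patches

We now allow any profile.

**Theorem 3.5.** For every $\beta\in(0,1)$ there is $K=K(\beta,\gamma)$ with the following property. Consider the noisy model with fixed or random features, any $m\ge1$, and $dpa^2\ge K(\sigma+\rho)^2$. If
$$n\mu\ge K\,\frac{\sigma(\sigma+\rho)}{\lVert\nu\rVert_{4,\infty}^2},$$
then a $\mu$-GDP run of stage-wise freezing achieves $\mathbb E\,\mathrm{Err}_g^\rho\le\beta$ for every $g$. The run halves the trainable set at each stage and keeps $\eta_tC_t$ constant.

**Theorem 3.6.** Consider the noisy model with random features, where $\nu$ is supported on $[0,\sigma/\sqrt{\log(nd)}]$. Put
$$\gamma_j=\gamma_{+,j}+\gamma_{-,j},\qquad R_j=\sum_tr_t^2\big(\gamma_j^2+\gamma_j/B_t\big).$$
For each $j$ and each $\rho\ge0$, every gradient perturbation learner satisfies
$$1-\mathbb E\big[\mathrm{Err}^\rho_{+,j}+\mathrm{Err}^\rho_{-,j}\big]\lesssim\sqrt{1+R_j}\;\frac{\lVert\nu\rVert_{4,\infty}^2}{\sigma(\sigma+\rho)} .$$

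Under (1) we have $R_j\le n^2\mu^2/2$. Theorems 3.5 and 3.6 therefore match up to constants depending on $\beta$ and $\gamma$.

**Corollary 3.7 (No freezing).** For equivariant gradient perturbation learners, Theorem 3.6 holds with $\lVert\nu\rVert_2$ in place of $\lVert\nu\rVert_{4,\infty}$, for fixed as well as random features.

Conversely, one step of DP-SGD with $m=1$ and no freezing achieves $\mathbb E\,\mathrm{Err}^\rho_g\le\beta$ for every $g$ if $d\lVert\nu\rVert_2^2\ge K(\sigma+\rho)^2$ and $n\mu\ge K\sigma(\sigma+\rho)/\lVert\nu\rVert_2^2$, where $K=K(\beta,\gamma)$.

## 4 Understanding freezing impacts

**Padding.** For padded features in the noisy model, the required sample size scales as $p^{-1}$ without freezing and as $p^{-1/2}$ with it. In the clean model it scales as $\sqrt{\log(1/p)}$ with freezing. The exponential gain thus depends on the feature patch being clean.

**Disparate impact.** Two features with the same FNR can have polynomially different costs once freezing is allowed. In the noisy model, evenly spread features gain only a constant factor, while concentrated ones gain much more. Freezing does not remove the cost of being rare. If $B_t\ge1/\gamma_j$, then (1) gives $R_j\le\gamma_j^2n^2\mu^2/2$, so Theorem 3.6 forces a further factor $1/\gamma_j$ in $n$.

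**Adversarial robustness.** In the noisy model, any radius up to $\sigma$ costs only a constant factor more than standard accuracy. Beyond that, the cost is linear in $\rho$. Within the range of our theorems, freezing multiplies the attainable radius by a factor of order $\lVert\nu\rVert_{4,\infty}^2/\lVert\nu\rVert_2^2$.

## 5 Conclusions and future works

Under freezing, the cost of learning a feature privately depends on the distribution of its entries and not only on its length. Our upper bounds assume disjoint supports and a known common profile, and their dependence on $\gamma$ is not optimized. Theorem 3.4 gives nothing at $\rho=0$, and Theorem 3.6 covers gradient perturbation rather than all private learners. We ran no experiments. Overlapping features and intermediate noise levels on the feature patch remain open.

## A Overview of Challenges and Proof Sketch

**Challenge 1: The noise patch dominates the gradient norm.** In the clean model, examples whose noise gates are all closed give normalized gradients made of the feature alone. The other examples contribute little on average. The privacy noise keeps the filters nearly orthogonal, so the gates are still all closed often enough at the second step.

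**Challenge 2: Masks depend on earlier noise.** At the scale $a$ that attains the weak norm, entries of size comparable to $a$ have few competitors. Geometric batch sizes make the failure probabilities and the sample sizes both summable over the stages.

**Challenge 3: A learner may search at many scales at once.** A direct Hellinger bound charges each scale separately and gives only the ordinary $\ell_4$ norm. We stop the likelihood ratio when it first moves. One maximal function then controls all scales together.

## B Proof

### B.1 Preliminaries

Rescale so that $\sigma=1$.

**Counts.** Let $I$ be an interval that excludes $0$. The number of $i\in S$ with $|u_{g,i}|\in I$ has mean $k\nu(I)$. Its variance is at most its mean, because the indicators are pairwise non-positively correlated for both kinds of features.

**Gradients.** The masked negative gradient is $\frac{\omega}{2m}G$, where $\omega=2/(1+e^{yf})$ and
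$$G_{c,l}=c\,y\,M_{c,l}\sum_{z\in\{x^{(1)},x^{(2)}\}}\mathbf 1\{\langle w_{c,l},z\rangle\ge0\}\,z .$$
We call these indicators *gates*.

**Margins.** Let $x$ come from group $g$, let $w^*$ be any filter of class $y_g$, and let $\lVert\Delta\rVert\le\rho$. Comparing with the input $(u_g,0)$ gives
$$m\,y_gf(W,x+\Delta)\ge\langle w^*,u_g\rangle-\sum_l[\langle w_{-y_g,l},u_g\rangle]_+-\sum_w\big(|\langle w,\zeta\rangle|+|\langle w,\xi\rangle|+\sqrt2\rho\lVert w\rVert\big),\tag{2}$$
where the last sum is over all filters.

**Limits of hyperparameters.** The error $\mathrm{Err}^\rho_g$ is upper semicontinuous in $W$ and invariant under positive scaling. Suppose that the rescaled output converges almost surely along a limit of hyperparameters, with the data and noise held fixed. By Fatou's lemma, it then suffices to bound the expected error of the limit by $\beta/2$.

For the limits used below, convergence follows by induction over the finitely many steps. Indeed, after its first step the limiting process almost surely has no ties between trainable magnitudes and no zero pre-activation that affects $G$.

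### B.2 Proof of Theorem 3.3

Choose $m_0$ with $4\cdot2^{-m_0}\le\beta/4$, and train $m_0$ filters of each class, $L=2m_0$ in all. Then choose, in this order, $\varepsilon$ small and $K_1,K_2,K$ large. Call an event *likely* if these choices make its failure probability as small as we wish. Set
$$k=\Big\lceil\frac{K_1(1+\rho)^2}{pa^2}\Big\rceil\le d,\qquad s=kp,\qquad r=K_2\sqrt{s\log(1/p)} .$$
Take two steps with $r_t=r$ and $B_t=\lceil2r/\mu\rceil$, which uses at most $n$ examples. Between them, keep $\lceil10s\rceil$ weights per filter.

Let $C_t\to0$ with $h_t=\eta_tC_t$ fixed, then $\sigma_0/h_0\to0$ with $\sigma_0>0$, and then $h_0/h_1\to0$. In the limit, $W^{(t+1)}$ is proportional to
$$U^{(t)}=\frac1{B_t}\sum_{\mathcal S_t}\hat G+\frac1rM_tZ_t .$$

**Step 1: The mean update.** Condition on the past, and let $k'\ge s$ be the number of trainable weights per trained filter. Let $q$ be the probability that all $L$ gates are closed on $\xi$. On that event, $G$ equals a vector $G_g$ that depends only on the group.

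Off that event, $\lVert G\rVert\ge\lVert M\xi\rVert-a\sqrt{k'}$ for the mask $M$ of some trained filter. Each $\lVert M\xi\rVert^2$ has mean at least $k'-4$ and variance at most $2k'$. So $\lVert G\rVert\ge\sqrt{k'}/4$ there, except with probability $O(L/k')$.

For any unit vector $v$, we have $\mathbb E|\langle G,v\rangle|\le L(a\sqrt{k'}+1)$. Examples with an open noise gate therefore contribute $O(L(a+s^{-1/2}))$ in norm to $\mathbb E\hat G$. The sampling error has mean square at most $1/B_t$. Hence it is likely that, in both steps,
$$U^{(t)}=q\sum_g\gamma_g\hat G_g+E+\frac1rM_tZ_t,\qquad\lVert E\rVert\le\varepsilon .\tag{3}$$

**Step 2: The gates are often closed.** By continuity of Gaussian orthant probabilities, $q\ge q_0:=2^{-L-1}$ whenever the $L$ vectors $Hw$ have sufficiently small pairwise cosines. This is likely at initialization, since $d$ is large.

After the first step, each trained filter of $rU^{(0)}$ is an independent standard Gaussian on $S$ plus a vector of norm at most $r$. The ratio $r/\sqrt k=K_2\sqrt{p\log(1/p)}$ is small, and $H$ removes only four dimensions. So $q\ge q_0$ is likely at the second step too.

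**Step 3: Selection.** It is likely that every $u_g$ has between $s/2$ and $2s$ nonzero entries in $S$. Then $\lVert G_g\rVert\le a\sqrt{2Ls}$ in both steps. With probability at least $1-\beta/4$, every group has a trained filter $w_g^*$ of its own class whose gate is initially open on $u_g$.

Put $\vartheta=q_0\gamma/(4\sqrt{2Ls})$, and consider (3) at the first step. The supports are disjoint, so in $w_g^*$ the first term has magnitude at least $4\vartheta$ on $S\cap\operatorname{supp}u_g$.

At most $\varepsilon^2/\vartheta^2\le s/16$ entries of $E$ exceed $\vartheta$ in magnitude. For large $K_2$, each noise entry does so with probability at most $p^2$. The expected number of such noise entries is at most $Lsp$, so it is likely that there are at most $s/16$.

Each filter therefore has at most $8s+s/8$ entries of magnitude above $2\vartheta$, and all of them stay trainable. In $w_g^*$, they include at least $s/4$ coordinates of $\operatorname{supp}u_g$.

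**Step 4: The margin.** It is likely that, in both steps, the last two terms of (3) change each filter's inner product with each $u_g$ by at most $2\varepsilon a\sqrt{2s}$. The first term contributes at most $0$ for filters of class $-y_g$. For $w_g^*$ it contributes at least $\vartheta as$, provided its gate is open on $u_g$.

Now $\vartheta as$ is a fixed multiple of $a\sqrt s$. For small $\varepsilon$, the gate of $w_g^*$ is therefore still open at the second step. For $W=U^{(1)}$, the first two terms of (2) then total at least $\vartheta as/2$.

Finally, $\mathbb E\lVert U^{(1)}\rVert\le1+\sqrt{11Ls}/r\le2$, so the last sum in (2) has mean $O(\sqrt L(1+\rho))$. Since $a\sqrt s\ge\sqrt{K_1}(1+\rho)$, Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.4

Let $v=u_{+,j}-u_{-,j}$, and let $P$ project onto the span of the output filters. Suppose that $\lVert Pv\rVert\le2\rho$. Couple inputs from the two groups to have the same noise patch and patch order, and move their feature patches by $\mp Pv/2$. The network outputs then agree, so the two errors sum to at least $1$. Thus the event $\mathcal E=\{\lVert Pv\rVert>2\rho\}$ has probability at least $1/2$.

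For $z=|\lambda|a$,
$$\mathbb Ee^{\lambda V_b}=1+4p(\cosh z-1)\le\exp\big(O(z^2/\log(1/p))\big).$$
To see this, bound the middle expression by $1+2\sqrt p\,z^2$ when $z\le\frac12\log(1/p)$, and by $e^z$ otherwise. Hence $\langle w,v\rangle$ is sub-Gaussian with variance proxy $O(a^2/\log(1/p))$ for each unit $w$.

Run the learner on a fixed dataset instead, so that $P$ is independent of $v$. A $\frac12$-net of the unit sphere in the range of $P$ shows that $\mathcal E$ then has probability at most
$$q=5^{2m}\exp\big(-\Omega(\rho^2\log(1/p)/a^2)\big).$$
A $\mu$-GDP algorithm is $n\mu$-GDP for changes of $n$ examples, so its output laws have KL divergence at most $n^2\mu^2/2$ (Dong et al., 2022). Data processing gives $\frac12\log(1/q)-\log2\le n^2\mu^2/2$, which is the first claim.

For an equivariant learner, apply a Haar-random orthogonal map to all features. This leaves the expected errors unchanged. Since $\mathbb E\lVert v\rVert^2=2dpa^2$, the event $\mathcal E\cap\{\lVert v\rVert^2\le8dpa^2\}$ has probability at least $1/4$. Under independence, the spherical cap bound makes its probability at most $5^{2m}\exp(-\rho^2/(16pa^2))$. Conclude as before. ∎

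### B.4 Proof of Theorem 3.5

**The schedule.** Put $K_2=24(8/\gamma)^4$, and take $\varepsilon$ small and $K_1$ large in terms of $\beta$ and $\gamma$. Choose a power of two $k\le d$ such that $s=kp$ satisfies
$$K_1(1+\rho)^2\le sa^2<2K_1(1+\rho)^2 .$$
Let $k_t=2^{-t}k$. Let $T$ be the largest $t\ge0$ with $k_t\ge K_2s$, or $0$ if there is none. Then $s\le k_T<2K_2s$ and $2^T\le1/p$.

Start from zero and train one filter per class, with $k_t$ trainable weights each at step $t=0,\dots,T$. Put $\varepsilon_t=\varepsilon2^{-t/4}$ and
$$B_t=\Big\lceil\frac{\sqrt{k_t}}{\mu\varepsilon_ta}+\frac1{\varepsilon_t^2a^2}\Big\rceil,\qquad r_t=\frac{\mu B_t}2,\qquad C_t=\frac{10\sqrt{k_t}}{2m},\qquad\eta_t=\frac{2mh}{\sqrt{k_t}} .$$
Summing geometric series gives $\sum_tB_t\lesssim\sqrt{K_1}(1+\rho)/(\varepsilon^2\mu a^2\sqrt p)$, so the sample size suffices.

Let $h\to0$ and divide the weights by $h$. In the limit $\omega=1$. Write $h_t=k_t^{-1/2}$ and $\bar h_t=\sum_{t'\le t}h_{t'}$.

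**Step 1: One update.** Fix the trained filter $w$ of class $c$. Let $M_t$ now denote its mask, and put $U_{t,g}=\lVert M_tu_g\rVert$. For $w\ne0$,
$$\mathbb E\big[\mathbf 1\{\langle w,u+\zeta\rangle\ge0\}(u+\zeta)\big]=\Phi(\langle\hat w,u\rangle)\,u+\varphi(\langle\hat w,u\rangle)\,\hat w .$$
Therefore
$$w^{(t+1)}-w^{(t)}=h_tM_t\Big(\sum_gc\,y_g\lambda_{t,g}u_g+\kappa_t\hat w^{(t)}+b_t+N_t\Big).\tag{4}$$
Here $|\kappa_t|\le1$, $\lambda_{0,g}=\gamma_g$, and $\lambda_{t,g}=\gamma_g\Phi(\langle\hat w^{(t)},u_g\rangle)$ for $t\ge1$. The clipping bias $b_t$ and the conditionally centered noise $N_t$ are supported on the mask.

The norm of $G$ is at most $2\sqrt{k_t}$ plus four chi variables with $k_t$ degrees of freedom. Gaussian concentration gives
$$\lVert b_t\rVert\le\mathbb E\big[\lVert G\rVert-10\sqrt{k_t}\big]_+\le4e^{-k_t/2}\le8a/K_1 .$$
Given the past, the Marcinkiewicz–Zygmund inequality and the choice of $B_t$ give
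$$\lVert N_{t,i}\rVert_{L^8}\lesssim\varepsilon_ta,\qquad\lVert\langle N_t,u_g\rangle\rVert_{L^8}\lesssim\varepsilon_ta\,U_{t,g}(1+U_{t,g}).\tag{5}$$

**Step 2: A good event.** Let $A_g=\{i\in S:a\le|u_{g,i}|<2a\}$. By the choice of $a$, we have $\nu([z,\infty))\le pa^4/z^4$ for all $z>0$. In particular $\nu([a,2a))\ge15p/16$.

Call a coordinate $i$ *bad at $t$* if $|\sum_{t'\le t}h_{t'}N_{t',i}|>\gamma a\bar h_t/16$. The numbers $h_t\varepsilon_t$ grow geometrically. By (5), given $S$ and the features, $i$ is bad at $t$ with probability $\lesssim_\gamma\varepsilon_t^8=\varepsilon^84^{-t}$.

By Markov's and Chebyshev's inequalities, the following hold for both filters and all $t$ and $g$, except with probability $\lesssim_\gamma\varepsilon^8+1/K_1$:

1. At most $k_t/8$ coordinates are bad at $t$.
2. The set $A_g'$ of never-bad coordinates in $A_g$ has size at least $s/4$.
3. At most $8(8/\gamma)^4s$ coordinates $i\in S$ have $\max_g|u_{g,i}|\ge\gamma a/8$.
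4. $|\langle N_t,u_g\rangle|\le\gamma U_{t,g}(1+U_{t,g})/16$.

**Step 3: Induction.** On this event, we claim the following for each $t\le T$ and each $g$ with $y_g=c$. The set $A_g'$ is trainable at step $t$, and
$$\frac{\gamma a\bar h_t}4\le|w_i^{(t+1)}|\le3a\bar h_t\quad(i\in A_g'),\qquad\langle w^{(t+1)},u_g\rangle\ge\frac\gamma4\sum_{t'\le t}h_{t'}U_{t',g}^2 .\tag{6}$$

Suppose that $A_g'$ is trainable through step $t$ and that (6) holds before $t$. For $t'\le t$, we then have $\lambda_{t',g}\ge\gamma/2$. For $i\in A_g'$, we also have
$$|\hat w_i^{(t')}|\le\frac{24}{\gamma\sqrt s}\le\frac{24a}{\gamma\sqrt{K_1}} .$$

Sum (4) at a coordinate $i\in A_g'$. The feature term has magnitude between $\gamma a\bar h_t/2$ and $2a\bar h_t$. The $\kappa$ and $b$ terms total at most $\gamma a\bar h_t/16$ for large $K_1$, and the noise obeys the same bound. This gives the first part of (6).

Next, $U=U_{t,g}\ge\sqrt{K_1}/2$. By item 4, the increment of $\langle w,u_g\rangle$ is at least
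$$h_t\big(\gamma U^2/2-2U-\gamma U^2/8\big)\ge h_t\gamma U^2/4 .$$
This gives the second part.

Now let $t<T$. A coordinate with $|w_i^{(t+1)}|\ge\gamma a\bar h_t/4$ must be bad at $t$, be counted in item 3, or receive at least $\gamma a\bar h_t/16$ from the $\kappa$ and $b$ terms. Those terms sum to a vector of norm at most $2\bar h_t$, so the last case covers at most $(32/(\gamma a))^2\le s$ coordinates. The total is at most
$$k_t/8+9(8/\gamma)^4s\le k_t/2 .$$
All these coordinates stay trainable, including those of $A_g'$. The induction is complete.

**Step 4: The margin.** On the good event, the term $t'=T$ in (6) gives $\langle w^{(T+1)},u_g\rangle\gtrsim_\gamma a^2\sqrt s$ when $y_g=c$.

We bound the other terms of (2) in expectation. For any $z>0$,
$$\mathbb EU_{t,g}^2\le k_tz^2+k\int_{v>z}v^2\,d\nu\le k_tz^2+2sa^4/z^2 .$$
Taking $z^2=a^2\sqrt{s/k_t}$ gives $\mathbb EU_{t,g}^2\le3a^2\sqrt{sk_t}$. Since $k_t\ge2^{T-t}s$ and $s\ge a^{-2}$, (4) and (5) yield
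$$\mathbb E\lVert w^{(T+1)}\rVert\lesssim\sum_t\big(a(s/k_t)^{1/4}+k_t^{-1/2}+\varepsilon_ta\big)\lesssim a .$$
When $y_g=-c$, the feature term has non-positive inner product with $u_g$, so
$$\mathbb E[\langle w^{(T+1)},u_g\rangle]_+\lesssim\sum_th_t\,\mathbb E\big(U_{t,g}+\varepsilon_taU_{t,g}^2\big)\lesssim a+\varepsilon a^3\sqrt s .$$
By (2) and Markov's inequality,
$$\mathbb E\,\mathrm{Err}_g^\rho\lesssim_\gamma\varepsilon+\frac1{K_1}+\frac{1+\rho}{a\sqrt s}\lesssim\varepsilon+K_1^{-1/2}.$$
This is at most $\beta/2$ for suitable $\varepsilon$ and $K_1$. ∎

### B.5 Proof of Theorem 3.6

Put $\ell=\log(nd)\ge1$ and $Q=\lVert\nu\rVert_{4,\infty}^4$. Let $\theta=(\theta_b)$ list the values and coins in the blocks of type $j$. Let $\mathcal I$ be the set of training examples from the groups $(\pm,j)$.

Condition on all randomness except $\theta$, the vectors $(\zeta_i)_{i\in\mathcal I}$, and the Gaussian noise in those steps whose batch meets $\mathcal I$.

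**Step 1: Splitting the noise.** Let $n_t=|\mathcal S_t\cap\mathcal I|$. At step $t$, let each $i\in\mathcal S_t\cap\mathcal I$ in turn publish
$$q_t(x_i,y_i)/B_t+\mathcal N\big(0,I/(n_tr_t^2)\big).$$
Summing these messages and the known terms simulates the release. Let $\Pi$ be the list of all messages. Write $P_\theta$, $\mathbb E_\theta$ and $\lVert\cdot\rVert_\theta$ for probability, expectation and $L^2$ norm given $\theta$.

Given the data, the density of any initial segment of $\Pi$ is a product of factors, each involving one example. So under $P_\theta$, the $\zeta_i$ are independent given that segment. Each message changes only its sender's posterior.

Let $\zeta_{i,b}$ be the restriction of $\zeta_i$ to block $b$. Using mutual information under $P_\theta$, define
$$\tau_b(\theta)=\frac1d+\sum_{i\in\mathcal I}I(\zeta_{i,b};\Pi).$$
Each message has KL divergence at most $n_tr_t^2/(2B_t^2)$ from pure noise. Mutual information is superadditive over independent variables, so
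$$\sum_b\tau_b(\theta)\le\bar\tau:=1+\sum_t\frac{n_t^2r_t^2}{2B_t^2}.\tag{7}$$
Since $n_t$ is binomial, the average of $\bar\tau$ over the conditioning is at most $1+R_j$.

**Step 2: Changing one block.**

**Lemma B.1.** Fix $\theta$ and $b$, and write $\tau=\tau_b(\theta)$. There is a function $Y(\Pi)\ge0$ with $\mathbb E_\theta Y^2\lesssim\tau$ and the following property. Suppose that $\tilde\theta$ differs from $\theta$ only in block $b$ and moves each feature by at most $\delta\le2/\sqrt\ell$. Then, for every bounded $D(\Pi)$,
$$|\mathbb E_\theta D-\mathbb E_{\tilde\theta}D|\lesssim\delta\sqrt\tau\,\lVert D\rVert_\theta+\Big(\mathbb E_\theta\big[\delta Y\mathbf 1\{\delta Y>1/8\}\big]+\delta^4\ell\tau\Big)^{1/2}\lVert D\rVert_{\tilde\theta}.$$

*Proof.* In this proof, time $t$ counts messages. For centered square-integrable functions $f_i(\zeta_{i,b})$, let $f_i(t)$ be their conditional means under $P_\theta$ given the first $t$ messages. Define the random seminorm
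$$[\![f]\!]=\max_t\Big|\sum_if_i(t)\Big|+\Big(\sum_i\max_tf_i(t)^2\Big)^{1/2}.$$
By conditional independence, the martingales $f_i(t)$ are orthogonal. Doob's inequality gives
$$\mathbb E_\theta[\![f]\!]^2\le16\sum_i\mathbb E_\theta\big(\mathbb E_\theta[f_i\mid\Pi]\big)^2.\tag{8}$$
A change of the standard Gaussian measure with KL divergence $\mathsf K$ moves the mean of a $\lambda$-Lipschitz function by at most $\lambda\sqrt{2\mathsf K}$ (Bobkov and Götze, 1999). So if $f_i$ is $\lambda$-Lipschitz, the $i$th summand in (8) is at most $2\lambda^2I(\zeta_{i,b};\Pi)$.

For each class and each of the two coordinates of the block, take the family that equals that coordinate of $\zeta_i$ on that class and zero on the other. Let $Y$ be the sum of the four seminorms. Then $\mathbb E_\theta Y^2\lesssim\tau$, and $Y$ does not depend on $\tilde\theta$.

Let $v_i\in\mathbb R^2$ be the shift of example $i$'s feature, which depends only on its class. Its likelihood ratio is
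$$L_i=\exp\big(\langle v_i,\zeta_{i,b}\rangle-\lVert v_i\rVert^2/2\big)=1+\langle v_i,\zeta_{i,b}\rangle+e_i .$$
The remainder $e_i$ is a centered function of $z=\langle\hat v_i,\zeta_{i,b}\rangle$. Taylor's theorem gives $|e_i|\lesssim\delta^2e^{3|z|}$. On $|z|\le2\sqrt\ell$, the remainder is $O(\delta^2\sqrt\ell)$-Lipschitz. Clamping $z$ to this interval changes it by $O(\delta^4/(nd))$ in mean square. By (8),
$$\mathbb E_\theta[\![e]\!]^2\lesssim\delta^4\ell\tau .$$
Put $X=[\![L-1]\!]$. Then $X\le\delta Y+[\![e]\!]$, and consequently
$$\lVert X\rVert_\theta\lesssim\delta\sqrt\tau,\qquad X\mathbf 1\{X>1/4\}\le2\delta Y\mathbf 1\{\delta Y>1/8\}+16[\![e]\!]^2.\tag{9}$$

The likelihood ratio of the first $t$ messages is $\Lambda_t=\prod_iL_i(t)$. Define $X_t$ like $X$, with the maxima taken up to time $t$. For $|z|\le1/4$ we have $z-z^2\le\log(1+z)\le z$. So $X_t\le1/4$ implies $|\Lambda_t-1|\le2X_t$ and $L_i(t)\ge3/4$ for all $i$.

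At the first time when $X_t>1/4$, only one factor has just changed. At that time, therefore, $\Lambda_t\le2(1+X)\le10X$. Optional stopping gives
$$P_{\tilde\theta}(X>1/4)\le10\,\mathbb E_\theta\big[X\mathbf 1\{X>1/4\}\big].$$
Splitting according to whether $X\le1/4$ gives
$$|\mathbb E_\theta D-\mathbb E_{\tilde\theta}D|\le4\,\mathbb E_\theta\big[X|D|\big]+P_{\tilde\theta}(X>1/4)^{1/2}\lVert D\rVert_{\tilde\theta}.$$
Now apply (9). ∎

**Step 3: Smoothing the classifier.** Define $\psi_\Pi$ on inputs as follows. If $\rho\le1$, it is the indicator of predicting $+$. If $\rho>1$, it is the distance to the set of inputs not predicted $+$, divided by $\rho$ and capped at $1$.

Let $\bar\psi_\Pi(z)$ be the average of $\psi_\Pi$ over the test noise patch and patch order when the feature patch is $z$. Boundedness and the Gaussian Poincaré inequality give, for every $u$,
$$\operatorname{Var}_\zeta\bar\psi_\Pi(u+\zeta)\lesssim(1+\rho)^{-2}.$$
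Define
$$F_\Pi(\theta)=\mathbb E_\zeta\big[\bar\psi_\Pi(u_{+,j}+\zeta)-\bar\psi_\Pi(u_{-,j}+\zeta)\big]\ \ge\ 1-\mathrm{Err}^\rho_{+,j}-\mathrm{Err}^\rho_{-,j}.$$
Let $s_b(\Pi,\theta)$ be the sum, over both signs, of the standard deviations of $\mathbb E_\zeta[\bar\psi_\Pi(u_{\pm,j}+\zeta)\mid\zeta_b]$. After centering, these conditional expectations are orthogonal projections for different $b$. Hence
$$\sum_bs_b(\Pi,\theta)^2\lesssim(1+\rho)^{-2}.\tag{10}$$
A Gaussian shift of length $\delta$ has a likelihood ratio of variance $e^{\delta^2}-1$. By Cauchy–Schwarz, for $\tilde\theta$ as in Lemma B.1,
$$|F_\Pi(\theta)-F_\Pi(\tilde\theta)|\lesssim\delta\min\{s_b(\Pi,\theta),\,s_b(\Pi,\tilde\theta)\}.\tag{11}$$

**Step 4: Resampling the blocks.** Let $\theta'$ be an independent copy of $\theta$. Let the set $A$ contain each block independently with probability $\alpha$. Write $\theta^A$ for $\theta$ with the blocks in $A$ taken from $\theta'$, and put
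$$J(\alpha)=\mathbb E\big[\mathbb E_\theta F_\Pi(\theta^A)\big].$$
We must bound $J(0)$. The two features are exchangeable, so $J(1)=0$.

Differentiating in $\alpha$ gives $-J'(\alpha)=\sum_b\mathbb E[\mathbb E_\theta D_b]$, where
$$D_b=F_\Pi(\theta^{A\setminus b})-F_\Pi(\theta^{A\cup b}).$$
Swapping $\theta_b$ and $\theta_b'$ negates $D_b$ and exchanges $P_\theta$ with $P_{\theta^b}$. Hence
$$-J'(\alpha)\le\sum_b\mathbb E\Big[\mathbf 1\{|V_b|\le|V_b'|\}\,\big|\mathbb E_\theta D_b-\mathbb E_{\theta^b}D_b\big|\Big].\tag{12}$$

On the event in (12), each feature moves by at most $\delta_b=2|V_b'|\le2/\sqrt\ell$. This variable is independent of $(\theta,\theta^{A\setminus b})$, and $\mathbb P(\delta_b>z)\le64Q/z^4$. Integrating this tail gives
$$\mathbb E\delta_b^2\lesssim\sqrt Q,\qquad\mathbb E\big[\delta_b^3\mathbf 1\{\delta_b>z\}\big]\lesssim Q/z,\qquad\ell\,\mathbb E\delta_b^6\lesssim Q.\tag{13}$$
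We also have
$$\Gamma:=\sum_b\mathbb E\lVert s_b(\Pi,\theta^{A\setminus b})\rVert_\theta^2=\sum_b\mathbb E\lVert s_b(\Pi,\theta^{A\cup b})\rVert_{\theta^b}^2\lesssim\frac1{(1-\alpha)(1+\rho)^2}.$$
The equality comes from the same swap. The inequality follows from (10), because $A\setminus b$ has the law of $A$ conditioned on $b\notin A$.

Apply Lemma B.1 and (11) to each term of (12), and write $Y_b$ for the lemma's function. By independence, (13), (7) and Cauchy–Schwarz, the lemma's first term contributes at most a constant times
$$\sum_b\mathbb E[\delta_b^2]\;\mathbb E\big[\sqrt{\tau_b}\,\lVert s_b(\Pi,\theta^{A\setminus b})\rVert_\theta\big]\lesssim\sqrt{Q\bar\tau\Gamma}.$$
The second term contributes at most a constant times
$$\sqrt\Gamma\,\Big(\sum_b\mathbb E\,\mathbb E_\theta\big[\delta_b^3Y_b\mathbf 1\{\delta_bY_b>1/8\}+\delta_b^6\ell\tau_b\big]\Big)^{1/2}\lesssim\sqrt{Q\bar\tau\Gamma}.$$
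Here we integrated over $\delta_b$ first, using (13) with $z=1/(8Y_b)$, and then used $\mathbb E_\theta Y_b^2\lesssim\tau_b$.

Since $(1-\alpha)^{-1/2}$ is integrable, $J(0)\lesssim\sqrt{Q\bar\tau}/(1+\rho)$. Averaging over the conditioning and applying Jensen's inequality proves the theorem. ∎

### B.6 Proof of Corollary 3.7

**Lower bound.** The expected errors of an equivariant learner depend on orthogonal features only through their norms. Condition on these norms, which agree within each pair $(\pm,j)$.

Replace the features by random ones with $|V_b|=a_j:=2\lVert u_{+,j}\rVert/\sqrt d$ in every block of type $j$. This preserves the norms. Each original feature has at most $d/4$ nonzero entries, so $a_j\le1/\sqrt{\log(nd)}$.

The proof of Theorem 3.6 conditioned on the other pair, so it applies here with $\sqrt Q=a_j^2/2$. The mean of this quantity is $2\lVert\nu\rVert_2^2$.

**Upper bound.** Take one step of (4) from zero, with $k=d$, $B_0=n$ and $r_0=n\mu/2$. Put $U=\sqrt d\,\lVert\nu\rVert_2$. Each $\lVert u_g\rVert^2$ has mean $U^2$ and variance at most $U^2$. So all four lie in $[U^2/2,2U^2]$ except with probability $O(1/K)$.

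On that event, and after dropping the common factor $h_0$, the feature term contributes at least $\gamma U^2/2$ to the first term of (2). The noise has standard deviation $O(\sqrt d/r_0+1/\sqrt n)$ per coordinate. Its inner product with $u_g$ has standard deviation $O(U\sqrt d/r_0+U^2/\sqrt n)$. All other contributions to (2) therefore reduce the margin by at most
$$O\Big((1+\rho)\big(U+d/r_0+\sqrt{d/n}\big)+U\sqrt d/r_0+U^2/\sqrt n\Big)=O\big(U^2/\sqrt K\big)$$
in expectation. Markov's inequality completes the proof. ∎
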